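\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheoremstyle{block}{\medskipamount}{\medskipamount}{}{}{\bfseries}{}{\newline}{}
\theoremstyle{block}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\proofname}{\normalfont\bfseries Proof}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}

\begin{document}

\title{A short proof of the eigenvalue degeneracy \\ theorem for sparse random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an $N \times N$ matrix with independent entries, each of which is zero with probability $1-p$ and is otherwise drawn from a real or complex distribution without atoms. For $p=(\log N+c+o(1))/N$ with $c$ fixed, Shimura proved that the probability of having $N$ distinct eigenvalues tends to $(1+\lambda)e^{-\lambda}$, where $\lambda=2e^{-c}$. We give a short self-contained proof which needs no discriminants, no matching theorem and no moment computation. For every $k$, we bound from below the probability that the zero eigenvalue has algebraic multiplicity $k$. The limits of these bounds add up to one, so they are all exact and the multiplicity is asymptotically Poisson. The same argument proves Shimura's theorem for the symmetric version of the model.
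\end{abstract}

\medskip

Keywords: \par
eigenvalue degeneracy; sparse random matrices; algebraic independence; Harris inequality.

\newpage

\section{Introduction}

Multiple eigenvalues are exceptional. For hermitian matrices this was made precise by the parameter count of von Neumann and Wigner \cite{NW}, and a random matrix with a density has distinct eigenvalues with probability one. When the entries have atoms, the question becomes an asymptotic one. Tao and Vu \cite{TV} showed that the degeneracy probability tends to zero for a wide class of real symmetric random matrices, and Luh and Vu \cite{LV} extended this to a range of sparse models.

Shimura \cite{S} found a model in which the limit is positive. Let $Y_{j\ell}$ and $Z_{j\ell}$ ($1\le j,\ell\le N$) be independent random variables. Each $Y_{j\ell}$ is $1$ with probability $p$ and $0$ otherwise. Each $Z_{j\ell}$ is real or complex and is \emph{continuous}, which means only that its distribution has no atoms. This distribution may depend on $j$, $\ell$ and $N$. We put
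\begin{equation}\label{model}
M=(Y_{j\ell}Z_{j\ell})_{j,\ell=1,\dots,N},
\qquad p=\frac{\log N+c}{N}+o\left(\frac1N\right)
\end{equation}
with a real constant $c$. The main theorem of \cite{S} (Theorem 4.13 there) states that
\begin{equation}\label{main}
\lim_{N\to\infty}\PP(M \text{ has $N$ distinct eigenvalues})
=e^{-\lambda}+\lambda e^{-\lambda},\qquad \lambda=2e^{-c}.
\end{equation}

The proof in \cite{S} first turns the problem into one about perfect matchings, by means of the discriminant and of explicit matrices built from cycles. It then derives the matching theorem of Erd\H{o}s and R\'enyi \cite{ER} from Hall's theorem, a union bound and the factorial moments of the number of isolated points. Finally it proves an upper and a lower bound for (\ref{main}), with a case analysis on the number of isolated points.

In this paper we obtain (\ref{main}) more simply by proving a stronger statement: the algebraic multiplicity $\nu_N$ of the zero eigenvalue of $M$ converges in law to the Poisson distribution with mean $\lambda$. The advantage is that \emph{lower bounds alone} determine a probability distribution, and here they are easy to find. If each of $k$ given indices has a zero row or a zero column, and the principal submatrix on the other indices is invertible, then $\nu_N=k$. These two conditions involve different entries, so their probabilities multiply.

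Several ingredients are known, and we prove them in the form we need. That the non-zero eigenvalues of a generic matrix with prescribed zeros are simple is a fact from structural control theory \cite{HM,Mu}; real symmetric versions appear in \cite{LCPPP} and in \cite[Proposition 2.18]{DGHMY}. Our treatment of singular matrices follows the linear algebra approach of Edmonds \cite{E} to systems of distinct representatives. The union bound in \S 3.1 is that of \cite[Proposition 4.12]{S}, which goes back to \cite{ER} (see also \cite{FK}), arranged as a single geometric series. Events close to those of \S 3.2 were used by Zhang, Han, Xia and Li \cite[Definition 3.14]{ZHXL} to bound from below the probability of diagonalizability. Our contribution is the one-sided argument which combines these ingredients, and the Poisson law for $\nu_N$ which it yields.

The paper is organized as follows. In \S 2 we observe that the non-zero entries of $M$ behave as indeterminates, and draw two deterministic consequences. In \S 3 we prove the Poisson law and (\ref{main}). In \S 4 we adapt the argument to symmetric matrices and recover \cite[Theorem 5.5]{S}. In \S 5 we compare the two proofs.

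\section{Eigenvalue degeneracy for generic matrices}

For an $N\times N$ matrix $A$ and $I,J\subset\{1,\dots,N\}$, we write $A[I,J]$ for the submatrix with rows $I$ and columns $J$, and $J^c$ for the complement of $J$. Multiplicity always means algebraic multiplicity.

\begin{definition}
A complex matrix is \emph{generic} if its non-zero entries $z_1,\dots,z_d$, listed position by position, are algebraically independent over $\QQ$.
\end{definition}

In that case $\QQ[z_1,\dots,z_d]$ is a polynomial ring, so the $z_i$ can be treated as indeterminates. The next lemma is standard (compare \cite{Ma}).

\begin{lemma}\label{generic}
Independent continuous random variables $Z_1,\dots,Z_d$ are algebraically independent over $\QQ$ with probability one.
\end{lemma}

\begin{proof}
Given $Z_1,\dots,Z_{i-1}$, only countably many complex numbers are algebraic over $\QQ(Z_1,\dots,Z_{i-1})$, and $Z_i$ avoids them with probability one.
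\end{proof}

After discarding a null set, we may therefore assume that $M$ is generic and that $M_{j\ell}=0$ exactly when $Y_{j\ell}=0$.

\begin{lemma}\label{simple}
Every non-zero eigenvalue of a generic $N\times N$ matrix $A$ is simple.
\end{lemma}

\begin{proof}
Let $\alpha$ be a multiple root of $\chi(t)=\det(t-A)$, and let $g$ be its minimal polynomial over $\QQ(z_1,\dots,z_d)$. Since $\alpha$ is a simple root of $g$, it is a root of $\chi/g$, so
\begin{equation}\label{square}
\chi=g^2h
\end{equation}
with $g$ and $h$ monic. By Gauss's lemma, monic factors of a monic polynomial over $\QQ[z_1,\dots,z_d]$ have their coefficients in that ring. But $\chi$ has degree at most one in each $z_i$, so $g$ involves no $z_i$. Substituting $z_1=\dots=z_d=0$ in (\ref{square}), we see that $g$ divides $t^N$. Hence $\alpha=0$.
\end{proof}

It remains to understand the zero eigenvalue.

\begin{lemma}\label{singular}
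Let $A$ be a singular generic $N\times N$ matrix. After transposing $A$ if necessary, there are sets $I$ and $J$ with $\#I=m+1$, $\#J=m$ and $0\le m\le (N-1)/2$ such that
\begin{itemize}
\item[(a)] $A[I,J^c]=0$,
\item[(b)] every column of $A[I,J]$ has at least two non-zero entries.
\end{itemize}
\end{lemma}

\begin{proof}
Among all linearly dependent sets of rows and all linearly dependent sets of columns, take one of the least size $m+1$. We may suppose that it is a set $I$ of rows. These rows have rank $m$, so they satisfy a linear relation
\begin{equation}\label{relation}
\sum_{i\in I}x_iA_{i\ell}=0,\qquad \ell=1,\dots,N,
\end{equation}
which is unique up to a factor. By minimality, every $x_i$ is non-zero.

Choose a set $J$ of $m$ columns such that $A[I,J]$ has rank $m$. No column of $A[I,J]$ is zero, so (\ref{relation}) gives (b). The equations with $\ell\in J$ already determine $x$ up to a factor, so we can take the $x_i$ in the field generated by the entries of $A[I,J]$. The non-zero entries of $A[I,J^c]$ are algebraically independent over this field. By (\ref{relation}) there can be none, which is (a).

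Finally, by (a) the $N-m$ columns in $J^c$ are supported on $N-m-1$ rows, so they are dependent. Minimality gives $m+1\le N-m$.
\end{proof}

\section{Multiplicity of the zero eigenvalue in sparse random matrices}

Let $M$ be as in (\ref{model}). Call an index $j$ \emph{empty} if the $j$-th row or the $j$-th column of $M$ is zero. This has probability $\pi_N=2(1-p)^N-(1-p)^{2N-1}$. Since $N(1-p)^N\to e^{-c}$, we have
\begin{equation}\label{mean}
N\pi_N\to\lambda=2e^{-c}.
\end{equation}

\begin{proposition}[Harris \cite{H}]
Let $f$ and $g$ be real functions of finitely many independent Bernoulli variables. If both are non-decreasing, or both are non-increasing, then $\EE(fg)\ge \EE f\,\EE g$.
\end{proposition}

\begin{proof}
For one variable with parameter $s$, the difference of the two sides is $s(1-s)(f(1)-f(0))(g(1)-g(0))\ge0$. In general, average over the variables one at a time, which preserves monotonicity.
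\end{proof}

The indicator that $j$ is empty is a non-increasing function of the variables $Y$, and the indicator of the complement is non-decreasing. Repeated use of the proposition gives, for every set $S$ of indices,
\begin{align}
\PP(\text{all indices in $S$ are empty})&\ge \pi_N^{\#S},\label{all}\\
\PP(\text{no index is empty})&\ge(1-\pi_N)^N.\label{none}
\end{align}

\subsection{The probability of invertibility}

\begin{proposition}\label{invertible}
For the matrix (\ref{model}), $\PP(M\text{ is invertible})\ge e^{-\lambda}-o(1)$, where the error term does not depend on the distributions of the $Z_{j\ell}$.
\end{proposition}

\begin{proof}
The right side of (\ref{none}) tends to $e^{-\lambda}$. It is thus enough to bound the probability $\varepsilon_N$ that $M$ is singular although no index is empty. In that event Lemma \ref{singular} applies with $m\ge1$, because for $m=0$ condition (a) describes a zero row.

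Fix $m$ with $1\le m\le(N-1)/2$. The number of pairs $(I,J)$ is at most $N^{2m+1}/(m!)^2\le N(eN/m)^{2m}$. For each pair, (b) has probability at most
\[
\left\{\binom{m+1}{2}p^2\right\}^m\le(mp)^{2m}.
\]
Condition (a) is independent of (b) and requires the vanishing of
\begin{equation}\label{zeros}
(m+1)(N-m)=N+m(N-m-1)\ge N-1+\frac{mN}{5}
\end{equation}
entries. (We use this weak bound so that it also serves in \S 4.) With a factor $2$ for the transposition, we obtain
\begin{equation}\label{union}
\varepsilon_N\le 2Ne^{-p(N-1)}\sum_{m\ge1}\left\{(eNp)^2e^{-pN/5}\right\}^m .
\end{equation}
The factor in front tends to $2e^{-c}$, and the ratio of the geometric series is $O(N^{-1/5}\log^2N)$. Hence $\varepsilon_N\to0$.
\end{proof}

\subsection{The Poisson law and the degeneracy probability}

We can now prove the main theorem.

\begin{theorem}\label{poisson}
Let $M$ be the matrix (\ref{model}), let $\nu_N$ be the multiplicity of $0$ as an eigenvalue of $M$, and let $\lambda=2e^{-c}$. Then for every integer $k\ge0$
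\begin{equation}\label{law}
\lim_{N\to\infty}\PP(\nu_N=k)=e^{-\lambda}\frac{\lambda^k}{k!}.
\end{equation}
Moreover, the probability that $M$ has $N$ distinct eigenvalues tends to $e^{-\lambda}+\lambda e^{-\lambda}$.
\end{theorem}

\begin{proof}
Fix $k$. For a set $S$ of $k$ indices, consider the event
\[
E_S=\{\text{all indices in $S$ are empty}\}\cap\{M[S^c,S^c]\text{ is invertible}\}.
\]
On $E_S$, expansion along the zero row or column of $M$ for each $j\in S$ gives
\[
\det(t-M)=t^k\det(t-M[S^c,S^c]),
\]
so that $\nu_N=k$. An invertible matrix has no zero row or column, so on $E_S$ the set of empty indices is exactly $S$. The events $E_S$ are therefore disjoint.

The first condition in $E_S$ involves no entry of $M[S^c,S^c]$, so the two conditions are independent. The submatrix is again of the form (\ref{model}), because its size $n=N-k$ satisfies $np=\log n+c+o(1)$. By (\ref{all}), Proposition \ref{invertible} and (\ref{mean}),
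\begin{equation}\label{lower}
\PP(\nu_N=k)\ge\sum_{\#S=k}\PP(E_S)
\ge\binom Nk\pi_N^k\left(e^{-\lambda}-o(1)\right)
\longrightarrow e^{-\lambda}\frac{\lambda^k}{k!}.
\end{equation}
This holds for every $k$, and the limits add up to one. Fatou's lemma then gives
\[
\limsup_{N\to\infty}\PP(\nu_N=k)
=1-\liminf_{N\to\infty}\sum_{j\ne k}\PP(\nu_N=j)
\le1-\sum_{j\ne k}e^{-\lambda}\frac{\lambda^j}{j!}
=e^{-\lambda}\frac{\lambda^k}{k!},
\]
which proves (\ref{law}). By Lemma \ref{simple}, the eigenvalues of $M$ are distinct if and only if $\nu_N\le1$, and the last assertion follows.
\end{proof}

\section{Multiplicity of the zero eigenvalue in symmetric sparse random matrices}

In the symmetric model, only the variables $Y_{j\ell}$ and $Z_{j\ell}$ with $j\le\ell$ are chosen, independently and as before, and $M_{j\ell}=M_{\ell j}=Y_{j\ell}Z_{j\ell}$. The Bernoulli parameter is $p$ off the diagonal and $q=q(N)$ on it. By Lemma \ref{generic}, the following lemma applies to $M$ with probability one.

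\begin{lemma}\label{symmetric}
Let $A$ be a complex symmetric $N\times N$ matrix whose non-zero entries $z_1,\dots,z_d$ on and above the diagonal are algebraically independent over $\QQ$.
\begin{itemize}
\item[(1)] Every non-zero eigenvalue of $A$ is simple.
\item[(2)] If $A$ is singular, the conclusion of Lemma \ref{singular} holds with $I\cap J=\emptyset$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) As in Lemma \ref{simple}, it suffices to show that $g$ in (\ref{square}) involves no $z_i$. Suppose that it involves $z=z_i$. Then $z$ is an off-diagonal entry, $\chi$ has degree two in $z$, and $h$ does not involve $z$. Substituting zero for all the other entries gives
\[
t^{N-2}(t-z)(t+z)=g_0^2h_0,
\]
where $g_0\in\QQ[z][t]$ and $h_0\in\QQ[t]$ are monic. As $h_0(z)\neq0$, the root $t=z$ has even multiplicity on the right. It is simple on the left, a contradiction.

(2) Let $I$ be a smallest dependent set of rows. Then $Ax=0$ for a vector $x$ over $\QQ(z_1,\dots,z_d)$ whose support is $I$. Suppose that $z=A_{ij}\ne0$ for some $i,j\in I$. As in first-order perturbation theory, differentiate $Ax=0$ with respect to $z$ and multiply by $x^{\mathsf T}$ on the left. Since $x^{\mathsf T}A=0$, we get
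\[
x^{\mathsf T}\frac{\partial A}{\partial z}\,x=0.
\]
The left side is $2x_ix_j$ if $i\ne j$ and $x_i^2$ if $i=j$, a contradiction. Thus $A[I,I]=0$. No variable then occurs twice in the rows $I$, so these rows form a generic matrix. The proof of Lemma \ref{singular} used genericity only for these rows, so it applies, and (b) shows that $J$ is disjoint from $I$.
\end{proof}

\begin{theorem}
In the symmetric model, let $p$ be as in (\ref{model}), suppose that $q\to q_\infty\in[0,1]$, and put $\mu=(1-q_\infty)e^{-c}$. Then the multiplicity of the zero eigenvalue converges in law to the Poisson distribution with mean $\mu$ (the point mass at $0$ if $\mu=0$). Moreover, the probability that $M$ has $N$ distinct eigenvalues tends to $e^{-\mu}+\mu e^{-\mu}$.
\end{theorem}

\begin{proof}
An index is now empty with probability $\pi_N=(1-q)(1-p)^{N-1}$, so $N\pi_N\to\mu$. The inequalities (\ref{all}) and (\ref{none}) follow as before from the independence of the $Y_{j\ell}$ with $j\le\ell$.

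In the proof of Proposition \ref{invertible}, Lemma \ref{symmetric} (2) lets us count only disjoint pairs $(I,J)$. The entries of $M[I,J]$ are then independent and off the diagonal, so the bound for (b) is unchanged. Condition (a) is still independent of (b). The number of independent off-diagonal entries which it requires to vanish is
\begin{align*}
(m+1)(N-2m-1)+\binom{m+1}{2}
&=N-1+m\left(N-\frac{3m+5}{2}\right)\\
&\ge N-1+\frac{m(N-7)}{4},
\end{align*}
since $m\le(N-1)/2$. For $N\ge35$ this is at least the right side of (\ref{zeros}). So (\ref{union}) holds, and $M$ is invertible with probability at least $e^{-\mu}-o(1)$.

The rows in $S$ share no variable with $M[S^c,S^c]$, so the two conditions in $E_S$ remain independent. The proof of Theorem \ref{poisson} now applies word for word, with $\mu$ in place of $\lambda$ and Lemma \ref{symmetric} (1) in place of Lemma \ref{simple}.
\end{proof}

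\section{Discussion}

The main saving over \cite{S} comes from (\ref{lower}). Together with the Harris inequality, it removes the inclusion--exclusion and moment computations (Propositions 4.4--4.7, Proposition 4.9 and Lemma 5.1 there). It also removes the separate upper bounds and the case analyses in the proofs of Theorems 4.13 and 5.5 there.

On the algebraic side, the degree count in (\ref{square}) replaces the discriminant and the construction of matrices with distinct eigenvalues (Proposition 2.2, Lemmas 3.1, 3.3, 3.9, 3.10 and Theorems 3.4, 3.11 there). Lemma \ref{singular} passes directly from a singular matrix to the configuration counted in the union bound, without going through perfect matchings and Hall's theorem. The union bound itself is retained, but one geometric series serves for all sizes and for both models.

Like the original proof, ours depends on the origin being the only atom of the entries. The substitution $z_1=\dots=z_d=0$ in Lemma \ref{simple} shows where this is used, and the argument does not cover distributions with other atoms.

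\end{document}
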